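# Moving-Band Algorithm: High-Accuracy Support Vector Machines and Quantile Regression for the Price of One Gradient, on Noisy Data with ℓ₁-Bounded Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of fitting lasso or elastic-net penalized support vector machines (SVM) and quantile regression to high accuracy with $p\ge n$ features. Suppose that the $n$ observations are independent, the features are bounded by $M$, a minimizer has $\ell_1$ norm at most $B$, and the residuals of fixed low-loss coefficient vectors have densities at most $f$. Put $\kappa=\max\{1,fMB\}$. Given these bounds, a randomized algorithm finds an $\varepsilon$-minimizer, with high probability, in

$$np+\widetilde O\big(p(\kappa n)^{8/9}+(\kappa n)^{17/9}\big)$$

arithmetic operations. The accuracy enters only through logarithms in the second term. If $\kappa\le n^{1/17-c}$ for some $c>0$ and the logarithmic factors are $n^{o(1)}$, the total is $(1+o(1))np$, the cost of one matrix–vector product. No eigenvalue condition or strong convexity is needed. For median regression, the leading constant 1 is optimal. For elastic-net quantile regression with continuously distributed features and a quantile level $\tau$ with $n\tau\notin\mathbb Z$, the exact minimizer has the same leading cost.

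## 1. Introduction

Data sets with more features than observations are routine in genomics, imaging and finance. Two standard tools for them are the sparse penalized SVM and sparse penalized quantile regression. Both minimize a piecewise linear loss. Its kink produces support vectors and interpolated observations, and it also obstructs the coordinate descent methods that make the lasso fast. Tang et al. (2024) identified efficient exact computation for these models as an open question.

Their finite smoothing algorithm, which belongs to a line of work including Madsen & Nielsen (1993) and Chen (2007), smooths the loss and then constrains the observations that lie at the kink. It is exact once the smoothing parameter falls below an unknown threshold, and it is fast in experiments. Its analysis gives no operation count in terms of $n$ and $p$. Rates for coordinate methods on such problems can depend badly on the instance (Gladin & Ibodova, 2026).

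General complexity bounds are of two kinds. Sampling and first-order methods can be very cheap, but their bounds are polynomial in $1/\varepsilon$ (Clarkson et al., 2012; Carmon et al., 2024; Karmarkar et al., 2026). Interior-point methods have logarithmic dependence on $\varepsilon$. With a lasso penalty they take $\widetilde O(np+n^{2.5})$ operations (van den Brand et al., 2021) or current matrix multiplication time (Cohen et al., 2021). At $p=n$ the better of these is about $n^{2.37}$. For $p\ge n^{1.5}$ the first is nearly linear, with logarithmic factors multiplying $np$.

For quantile regression, Portnoy & Koenker (1997) showed that statistical noise can save computation. They predict the residual signs outside a confidence band and merge those observations into a linear term. Their reduced problem has about $(np)^{2/3}$ rows, so it offers no saving when $p\ge n$. Working-set methods merge observations in a similar way (Johnson & Guestrin, 2018).

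We show that, for bounded features, noisy residuals and a solution of moderate $\ell_1$ norm, the entire high-dimensional fit costs as much as one subgradient evaluation. For $p=n$ and bounded $\kappa$, our bound is $n^2+\widetilde O(n^{17/9})$. The columns of the design may be arbitrarily collinear. To our knowledge, even an $O(np)$ bound at high accuracy was not known in this setting.

The algorithm moves a thin band of residuals through coefficient space. Maurey's sampling argument (Pisier, 1981; Zhang, 2002) shows that the band always contains few observations. Ball-oracle acceleration (Carmon et al., 2020), extended to $\ell_1$ geometry by Carmon et al. (2024), keeps the number of moves small. We use a version built from level methods (Lan, 2015) and multiplicative weights (Littlestone, 1988). The remaining obstacle is that acceleration may repeatedly carry many residuals across zero, and each crossing costs a full row of the design. Our main step is to charge these crossings to the decrease in the objective, which makes their total over the whole run sublinear.

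Section 2 presents the algorithm and the main results, and Section 3 supplies its subroutines. Section 4 verifies the assumptions for SVM and gives the lower bound. All proofs are in the appendix.

## 2. Moving-Band Algorithm

We begin with SVM, in notation that also covers quantile regression.

### 2.1. Motivation

Let $d=p+1$ and $\beta=(\beta_0,\dots,\beta_p)$. We minimize $G=L+P$, where

$$L(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(r_i(\beta)),\qquad P(\beta)=\sum_{j=1}^p\Big(\lambda_1\omega_j|\beta_j|+\frac{\lambda_2}{2}\beta_j^2\Big).\tag{1}$$

Here $r_i(\beta)=b_i-a_i^\top\beta$, $\rho_\tau(r)=\max\{\tau r,(\tau-1)r\}$ with $\tau\in(0,1]$, and $\lambda_1,\lambda_2,\omega_j\ge0$. For SVM, $\tau=1$, $b_i=1$ and $a_i=y_i(1,\mathbf x_i)$. Write $G^\star=\min G$. An *$\varepsilon$-minimizer* is a point with $G(\beta)\le G^\star+\varepsilon$.

Fix $M\ge1$ and $B,f>0$. Assume $n\ge512$, and put

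$$\kappa=\max\{1,fMB\},\qquad \eta=(\kappa n)^{-1/9}\le\tfrac12,\qquad\theta=\eta^2,\qquad\delta=\eta^3 .$$

For $k=4,5$, define the convex sets

$$\mathcal R_k=\{\beta:\ \|\beta\|_1\le2B,\ L(\beta)\le G^\star+kMB\eta^2\}.$$

**Assumption 1.** The observations are independent. The numbers $M,B,f$ and a set $\mathcal D\subseteq\mathbb R^d$ are nonrandom. For each fixed $\beta\in\mathcal D$, every $r_i(\beta)$ has a density bounded by $f$.

Our guarantees concern the event

$$\mathcal E=\Big\{\max_{i,j}|x_{ij}|\le M,\quad G\text{ has a minimizer }\widehat\beta\text{ with }\|\widehat\beta\|_1\le B,\quad \mathcal R_5\subseteq\mathcal D\Big\}.$$

The phrase "on $\mathcal E$, except with probability $\alpha$" means that the probability that $\mathcal E$ holds and the conclusion fails is at most $\alpha$. The set $\mathcal D$ is needed for SVM because a constant classifier can put a whole class at the kink. Section 4.1 gives a sufficient condition for $\mathcal R_5\subseteq\mathcal D$. The penalty parameters may depend on the data.

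The largest band that the algorithm can encounter has size

$$m=\max\Big\{1,\ \sup_{\beta\in\mathcal R_4}\#\{i:|r_i(\beta)|\le3MB\delta\}\Big\}.$$

**Proposition 2.1.** *Under Assumption 1, on $\mathcal E$, except with probability $\alpha$,*

$$m=O\big((\kappa n)^{2/3}\log n\,\log(2d)+\log(1/\alpha)\big).$$

Thus, within a small $\ell_1$ ball, all but $m$ of the loss terms are linear.

**Conventions.** We count operations on real numbers, including elementary functions and uniform random draws, and we assume random access to the design. The notation $\widetilde O$ hides a fixed power of

$$\log\big(n+p+\kappa+1/\alpha+MB/\varepsilon+\lambda_1\|\omega\|_\infty/M+\lambda_2B/M\big).$$

In *normalized units* we divide $\beta$ by $B$, $a_i$ by $M$, and $b_i,G,\varepsilon$ by $MB$. Then $\|a_i\|_\infty\le1$, $\|\widehat\beta\|_1\le1$, and the density bound is at most $\kappa$. This scaling is applied to entries and sums as they are used, so it requires no extra pass.

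### 2.2. One-Gradient Principle

We describe the algorithm in normalized units. Let $s_i(\beta)=\tau$ if $r_i(\beta)>0$, and $s_i(\beta)=\tau-1$ otherwise. The algorithm stores

$$u=\sum_i s_ia_i,\qquad u_0=\sum_i s_ib_i.\tag{2}$$

A *visit* to $\beta$ brings these sums up to date, evaluates $G(\beta)$, and finds the observations near the kink. The first visit forms (2) from scratch. A later move from $\beta$ to $\beta'$ changes

$$H(\beta,\beta')=\#\{i:s_i(\beta)\ne s_i(\beta')\}$$

of the summands. The function $H$ satisfies the triangle inequality and the following two bounds.

**Lemma 2.2.** *For $\beta,\beta'\in\mathcal R_4$,*

$$H(\beta,\beta')\le m\Big\lceil\frac{\|\beta-\beta'\|_1}{3\delta}\Big\rceil,\tag{3}$$

$$H(\beta,\beta')\le2m+\frac n\delta\Big[\frac{G(\beta)+G(\beta')}2-G\Big(\frac{\beta+\beta'}2\Big)\Big].\tag{4}$$

By (4), when two points disagree on many signs, their midpoint improves substantially on their average objective value. The algorithm therefore moves only halfway to each accepted point.

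Given a current point $\beta$ and an auxiliary point $z$ with $\|z\|_1\le1$, we center the band at $w=(1-\theta)\beta+\theta z$. For a target value $T$ and a tolerance $\zeta>0$, a *local step* returns one of the following.

- **Descent:** a vector $h$ with $\|h\|_1\le\delta$ and $G(w+h)\le(1-\theta)G(\beta)+\theta T+2\zeta$.
- **Cut:** a vector $g$ with $\|g\|_\infty\le1$ such that $G^\star\le T$ implies $g^\top(\widehat\beta-z)\ge\eta$.

**Algorithm 1** (moving band)

```
β ← pilot point of Lemma 3.3;  visit β;  low ← G(β) − η⁴
while Δ := G(β) − low > ε do                      (one phase)
    T ← low + Δ/2;  ζ ← θΔ/16;  K ← 0
    π ← uniform distribution on the 2d vectors V = ±e_j
    while G(β) > T + Δ/4 and K ≤ 2 log(2d)/η² do
        z ← mean of π;  w ← (1−θ)β + θz;  visit w
        take a local step
        on a descent h:  β ← (β + w + h)/2;  visit β
        on a cut g:      π(V) ∝ π(V)·exp(η gᵀV);  K ← K + 1
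    if K > 2 log(2d)/η² then low ← T
return β
```

Let $n_\star=\#\{i:s_i(\widehat\beta)\ne0\}\le n$. For SVM, this is the number of observations that strictly violate the margin at the solution. The next theorem makes no distributional assumption.

**Theorem 2.3.** *Fix any data with $\max_{i,j}|x_{ij}|\le M$ for which $G$ has a minimizer with $\|\widehat\beta\|_1\le B$. With probability at least $1-\alpha$, Algorithm 1 returns an $\varepsilon$-minimizer after $\widetilde O(\eta^{-2})$ local steps. It changes $2n\eta+\widetilde O(m\eta^{-2})$ summands of (2) in total, and it uses at most*

$$n_\star p+\widetilde O\Big(d\big(n\eta+m\eta^{-2}+\eta^{-8}\big)+n\eta^{-8}+m^{5/2}\eta^{-2}\Big)$$

*operations.*

Combining this with Proposition 2.1 gives our main result.

**Theorem 2.4.** *Under Assumption 1, on $\mathcal E$, except with probability $\alpha$, Algorithm 1 returns an $\varepsilon$-minimizer of (1) in at most*

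$$n_\star p+\widetilde O\big(p(\kappa n)^{8/9}+(\kappa n)^{17/9}\big)\tag{5}$$

*operations. This is $n_\star p+o(np)$ whenever*

$$p\ge n,\qquad\kappa\le n^{1/17-c}\text{ for a fixed }c>0,\qquad\text{the hidden logarithm is }n^{o(1)}.\tag{6}$$

The exact solution follows from a sufficiently accurate one. We state this in the original units.

**Corollary 2.5.** *In Theorem 2.4, suppose that $\widehat\beta$ is the unique minimizer. Suppose also that the algorithm is given $\varepsilon>0$ and $\delta_0\in(0,MB\delta]$ such that*

1. *every $\varepsilon$-minimizer satisfies $M\|\beta-\widehat\beta\|_1\le\delta_0/3$;*
2. *every nonzero $r_i(\widehat\beta)$, and every nonzero $\widehat\beta_j$ with $j\ge1$, has absolute value at least $\delta_0$.*

*Then $\widehat\beta$ is computed exactly in $n_\star p+\widetilde O\big(p(\kappa n)^{0.92}+(\kappa n)^{17/9}\big)$ operations. Under (6), this is again $n_\star p+o(np)$.*

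Such a pair $(\varepsilon,\delta_0)$ exists whenever the minimizer is unique. It plays the role of the smoothing threshold of Tang et al. (2024), and here it affects only logarithms in the lower-order term.

### 2.3. Quantile Regression

Take $\tau\in(0,1)$, $b_i=y_i$ and $a_i=(1,\mathbf x_i)$. A bounded conditional density of the response gives Assumption 1 with $\mathcal D=\mathbb R^d$.

**Theorem 2.6.** *Let the observations be independent, and let $y_i$ given $\mathbf x_i$ have a density bounded by $f$. The following hold, except with probability $\alpha$, on the event that $\max_{i,j}|x_{ij}|\le M$ and some minimizer has $\ell_1$ norm at most $B$.*

*(a) For any fixed or random design, an $\varepsilon$-minimizer is computed within the bound (5), with $n_\star=n$.*

*(b) Suppose in addition that:*

- *$|x_{ij}|\le M$ almost surely, and each $x_{ij}$ has a density bounded by $f'$ given the other coordinates of $(\mathbf x_i,y_i)$;*
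- *the penalty parameters are nonrandom, with $\lambda_2>0$ and $\lambda_{\min}=\min_j\lambda_1\omega_j>0$;*
- *$\chi=\operatorname{dist}(n\tau,\mathbb Z)>0$.*

*Then, given $f'$, the exact minimizer is computed in $np+\widetilde O\big(p(\kappa n)^{0.92}+(\kappa n)^{17/9}\big)$ operations. Here the hidden logarithm involves $f,f',M,B^{\pm1},\lambda_2^{\pm1},\lambda_{\min}^{-1},\chi^{-1}$ in place of $\varepsilon$.*

Neither part assumes a linear model, a moment condition on the response, or a lower bound on its density.

## 3. Solving the Local Problem

Normalized units apply through Lemma 3.3. To locate the band, we estimate every residual from a random sample of columns. Carmon et al. (2024) use the same device to estimate matrix–vector products.

**Lemma 3.1.** *For $\|\beta\|_1\le2$, one can find, with probability at least $1-\alpha$, a set $W$ satisfying*

$$\{i:|r_i(\beta)|\le\delta\}\subseteq W\subseteq\{i:|r_i(\beta)|\le3\delta\},$$

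*together with the residuals in $W$ and all $s_i(\beta)$, in $\widetilde O(n\delta^{-2}+d+d|W|)$ operations. Updating (2) and evaluating $G(\beta)$ then costs $O(d)$, plus $O(d)$ for each changed summand.*

After a visit to $w$, the observations outside $W$ form one linear term. What remains is a linear program with $|W|+1$ equality constraints, once the ridge term is replaced by a suitable piecewise linear majorant. Its primal solution gives a descent, or its dual solution gives a cut.

**Theorem 3.2.** *Let $\|\beta\|_1\le2$, $\|z\|_1\le1$ and $w=(1-\theta)\beta+\theta z\in\mathcal R_4$. Given $G(\beta)$ and a successful visit to $w$, a local step can be computed, with probability at least $1-\alpha$, in $\widetilde O(md+m^{5/2})$ operations. The hidden logarithm includes $1/\zeta$.*

**Initialization.** Stochastic mirror descent (Nemirovski et al., 2009) supplies the starting point.

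**Lemma 3.3.** *With probability at least $1-\alpha$, a point with $\|\beta\|_1\le2$ and $G(\beta)\le G^\star+\eta^4$ can be computed in $O(d\eta^{-8}\log(2d/\alpha))$ operations.*

**Warm starts.** With a warm start, $B$ need only bound the error of that start. The solution itself may then be large.

**Corollary 3.4.** *In Theorem 2.6(a), suppose the algorithm is given a possibly data-dependent vector $\bar\beta$. The condition $\|\widehat\beta\|_1\le B$ may be replaced by $\|\widehat\beta-\bar\beta\|_1\le B$ and $\|\bar\beta-\beta^\circ\|_1\le B$, where $\beta^\circ$ is any nonrandom vector, which need not be known. This adds $O(n\|\bar\beta\|_0)$ operations, and the hidden logarithm includes $\|\bar\beta\|_\infty/B$.*

## 4. Applications and Optimality

### 4.1. SVM

Condition on the labels, with both classes present, and let the $\mathbf x_i$ be independent. Suppose each class has a log-concave distribution, with covariance $\Sigma_+$ or $\Sigma_-$. Let $\gamma$ be the positive-class mean minus the negative-class mean, and let $\widehat\gamma$ be its sample version. Assume that the Mahalanobis separation is at most $\varrho$, that is, $\gamma\gamma^\top\preceq\varrho^2\Sigma_\pm$. Let $\widehat\pi\le1/2$ be the smaller class proportion, so the best constant classifier has loss $2\widehat\pi$.

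**Proposition 4.1.** *For any fixed $a>0$, Assumption 1 holds with $\mathcal D=\{\beta:\gamma^\top\beta_{1:p}\ge a\}$ and $f=\varrho/a$. Moreover, $\mathcal R_5\subseteq\mathcal D$ whenever*

$$G^\star\le2\widehat\pi-a\qquad\text{and}\qquad5MB\eta^2+B\|\widehat\gamma-\gamma\|_\infty\le a/2 .$$

Consider the Gaussian classification model simulated by Tang et al. (2024). With high probability one may take $M=O(\sqrt{\log(np)})$, and $\|\widehat\gamma-\gamma\|_\infty=O(\sqrt{\log(np)/n})$. Suppose $\log p=n^{o(1)}$ and $\|\widehat\beta\|_1\le B=n^{o(1)}$. Then Theorem 2.4 applies for large $n$ whenever the penalized optimum beats the constant classifier by a fixed amount. If also (6) holds and $n_\star=o(n)$, the algorithm reads only a vanishing fraction of the design.

### 4.2. Quantile Regression

For median regression, the full pass cannot be avoided.

**Theorem 4.2.** *Let $n$ be even, $\tau=1/2$, $M=f=1$, $B=10$ and $\varepsilon<1/(8n)$. Suppose a randomized algorithm reads at most $q$ entries of the design and returns an $\varepsilon$-minimizer with probability at least $1-\alpha$ in every model satisfying the conditions of Theorem 2.6(a) almost surely. Then $q\ge(1-\alpha-1/p)np$.*

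## 5. Conclusion and Discussion

Under Assumption 1, on $\mathcal E$, and in the range (6), high-accuracy SVM and quantile regression cost one pass over the design plus lower-order work. Piecewise linearity is what makes this possible, since observations away from the kink are represented exactly by a single vector.

The result is asymptotic. It relies on a theoretical interior-point solver and on known bounds $M,B,f$, and we make no claim about speed at current sample sizes. For SVM, exact recovery, as opposed to polylogarithmic dependence on $1/\varepsilon$, is conditional on the separation in Corollary 2.5. We do not know the best lower-order exponent, or whether linear time is possible for $\kappa$ close to $\sqrt n$.

## A. Technical Proofs

Sections A.1–A.4 and Appendix B use normalized units. Thus $L$ and every $r_i$ are 1-Lipschitz in the $\ell_1$ norm. We write $P(\beta)=\sum_{j=0}^p\phi_j(\beta_j)$, where

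$$\phi_j(t)=\nu_j|t-o_j|+\frac{\mu_j}2(t-o_j)^2,\qquad\nu_j,\mu_j\ge0 .$$

The offsets $o_j$ are zero except in Corollary 3.4.

### A.1. Proofs of Proposition 2.1 and Lemma 3.1

For $\|\beta\|_1\le2$, let $V=2\operatorname{sgn}(\beta_j)e_j$ with probability $|\beta_j|/2$, and let $V=0$ with the remaining probability. Then $\mathbb EV=\beta$ and $|a_i^\top V|\le2$. If $\bar V$ is the average of $k$ independent copies, Hoeffding's inequality gives

$$\Pr\Big(\max_i|r_i(\bar V)-r_i(\beta)|>\delta\Big)\le2n\exp(-k\delta^2/8).\tag{7}$$

*Proposition 2.1.* Take $k=\lceil8\delta^{-2}\log(4n)\rceil$. Let $\mathcal N$ be the nonrandom set of all averages of $k$ elements of $\{0,\pm2e_j\}$, so that $|\mathcal N|\le(2d+1)^k$.

On $\mathcal E$, (7) shows that each $\beta\in\mathcal R_4$ has some $\beta'\in\mathcal N$ whose residuals are all within $\delta$ of its own. Since $\delta\le\eta^2$, we have $\beta'\in\mathcal R_5\subseteq\mathcal D$. It therefore suffices to bound $Z(\beta')=\#\{i:|r_i(\beta')|\le4\delta\}$ over $\mathcal N\cap\mathcal D$.

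For each such $\beta'$, this is a sum of independent indicators with mean at most $8\kappa n\delta$. Hence $\mathbb Ee^Z\le\exp((e-1)\mathbb EZ)\le\exp(14\kappa n\delta)$. By Markov's inequality and a union bound, with probability at least $1-\alpha$,

$$Z(\beta')\le14\kappa n\delta+k\log(2d+1)+\log(1/\alpha)\quad\text{for all }\beta'\in\mathcal N\cap\mathcal D .$$

Finally, $\kappa n\delta=\delta^{-2}=(\kappa n)^{2/3}$. ∎

*Lemma 3.1.* Draw a fresh $\bar V$ with $k=\lceil8\delta^{-2}\log(2n/\alpha)\rceil$. It has at most $k$ nonzero coordinates, so all $r_i(\bar V)$ are computed in $O(nk)$ operations. Set $W=\{i:|r_i(\bar V)|\le2\delta\}$.

Outside the event in (7), the stated inclusions hold, and $r_i(\bar V)$ has the sign of $r_i(\beta)$ for every $i\notin W$. Compute the residuals in $W$ exactly and update the changed summands of (2). Then $L(\beta)=(u_0-u^\top\beta)/n$. ∎

### A.2. Proof of Lemma 2.2

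If $\|\beta-\beta'\|_1\le3\delta$ and $s_i(\beta)\ne s_i(\beta')$, then $|r_i(\beta)|\le3\delta$. So $H(\beta,\beta')\le m$ in this case. Subdividing a segment of the convex set $\mathcal R_4$ gives (3).

For (4), discard the at most $2m$ indices whose residual at $\beta$ or at $\beta'$ has absolute value at most $3\delta$. At each remaining disagreement, the two residuals $r,r'$ have opposite signs. Since $\rho_\tau(r)=|r|/2+(\tau-\frac12)r$,

$$\frac{\rho_\tau(r)+\rho_\tau(r')}2-\rho_\tau\Big(\frac{r+r'}2\Big)=\frac{\min\{|r|,|r'|\}}2>\delta .$$

Each such index contributes more than $\delta/n$ to the bracket in (4). All other terms of $G$ contribute nonnegatively, by convexity. ∎

### A.3. Proof of Theorem 3.2

We use Theorems 1.1 and 1.2 of van den Brand et al. (2021). For $A\in\mathbb R^{N\times k}$ and $\epsilon>0$, they give randomized algorithms that solve the following problems with high probability.

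- For a feasible program $\min\{c^\top x:A^\top x=b,\ \underline x\le x\le\overline x\}$, find a point of the box with $\|A^\top x-b\|_\infty\le\epsilon$ and objective at most the optimum plus $\epsilon$.
- Find $v$ with $\|Av+c\|_1\le\min_{v'}\|Av'+c\|_1+\epsilon$.

Both take time $Nk+k^{5/2}$, up to factors polylogarithmic in the dimensions, $1/\epsilon$, the largest input magnitude and the ratio of the box widths.

**Step 1: bilinear problems over boxes.** For $E\in\mathbb R^{J\times k}$, consider

$$\min_{\xi\in[-1,1]^J}\ \max_{v\in[-1,1]^k}\ c^\top\xi+v^\top(E^\top\xi-b).$$

We claim that a feasible pair with duality gap at most $\zeta$ can be found in $\widetilde O(Jk+k^{5/2})$ operations. Put $U=1+\|b\|_\infty+\sum_{l,i}|E_{li}|$.

The primal problem minimizes $c^\top\xi+\|E^\top\xi-b\|_1$. Introduce slacks $t^\pm\in[0,U]^k$ of unit cost, with $E^\top\xi-t^++t^-=b$, and apply the first algorithm. The resulting $\xi$ has objective error at most $(k+1)\epsilon$.

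The dual problem minimizes $b^\top v+\|c+Ev\|_1$ over its box. Apply the second algorithm to

$$\|c+Ev\|_1+\sum_i\Big(\frac{U+b_i}2|v_i+1|+\frac{U-b_i}2|v_i-1|\Big).$$

On the box, this equals the desired objective plus $kU$. Outside $[-1,1]$, the $i$th summand grows with slope $U$, so clipping $v$ to the box does not increase the function.

Taking $\epsilon=\zeta/(k+2)$ proves the claim. The gap can be checked directly, so repetition reduces the failure probability to $\alpha$. Other boxes reduce to these by an affine change of variables.

**Step 2: the model.** Choose the largest integer $k_0\le0$ with $4^{k_0}\sum_j\mu_j\le\zeta$. Let $q$ be the linear interpolant of $t^2$ on $[-2,2]$ with knots $0$ and $\pm2^k$ for $k_0\le k\le1$. On a segment $[a,2a]$ it equals $3at-2a^2\le2t^2$. Therefore

$$t^2\le q(t)\le2t^2+4^{k_0}.$$

Define

$$\widetilde P(\beta')=P(\beta')+\sum_j\frac{\mu_j}2\big[q(\beta'_j-\beta_j)-(\beta'_j-\beta_j)^2\big].$$

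The quadratic terms cancel, so $\widetilde P$ is separable, convex and piecewise linear. For $h\in[-1,1]^d$, put

$$Q(h)=\frac1n\sum_{i\in W}\rho_\tau(r_i(w+h))+\frac1n\sum_{i\notin W}s_i(w)\,r_i(w+h)+\widetilde P(w+h).$$

This is well defined because $\|w+h-\beta\|_\infty\le3\theta+1\le2$. If $\|h\|_1\le\delta$, no residual outside $W$ changes sign. Hence

$$G(w+h)\le Q(h)\qquad\text{whenever }\|h\|_1\le\delta.\tag{8}$$

Let $h^\star=\theta(\widehat\beta-z)\in[-1,1]^d$, so that $w+h^\star=(1-\theta)\beta+\theta\widehat\beta$. Put $\Omega=\sum_j\mu_j(\widehat\beta_j-\beta_j)^2/2$. Since $s_i(w)\,r\le\rho_\tau(r)$ for all $r$,

$$Q(h^\star)\le G(w+h^\star)+\theta^2\Omega+\zeta .$$

The ridge terms give $G(w+h^\star)\le(1-\theta)G(\beta)+\theta G^\star-\theta(1-\theta)\Omega$, and $\theta\le1/2$. Consequently,

$$G^\star\le T\quad\Longrightarrow\quad Q(h^\star)\le\Lambda:=(1-\theta)G(\beta)+\theta T+\zeta.\tag{9}$$

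**Step 3: a bilinear form of the model.** Using (2), in $\widetilde O(md)$ operations we can write

$$Q(h)=Q_0+\sum_j\psi_j(h_j)+\frac1n\sum_{i\in W}\rho_\tau\big(r_i(w)-a_i^\top h\big).$$

Each $\psi_j$ is convex and piecewise linear with $\widetilde O(1)$ knots, and $\psi_j(0)=0$. Let $\Gamma$ be one plus the largest absolute slope of the $\psi_j$. Then $Q$ is $\Gamma$-Lipschitz in the $\ell_1$ norm.

For each $j$, split $[-1,1]$ at $0$ and at the knots of $\psi_j$. Let segment $l$ run outward from $t_{jl}$ to $t'_{jl}$. For $\xi_{jl}\in[0,1]$, put $h_j(\xi)=\sum_l\xi_{jl}(t'_{jl}-t_{jl})\in[-1,1]$. Any convex function $\varphi$ that is linear on these segments and vanishes at $0$ satisfies

$$\min_{\xi}\sum_l\xi_{jl}\big[\varphi(t'_{jl})-\varphi(t_{jl})\big]=\min_{[-1,1]}\varphi,\qquad\sum_l\xi_{jl}\big[\varphi(t'_{jl})-\varphi(t_{jl})\big]\ge\varphi(h_j(\xi)).\tag{10}$$

The equality holds because the negative outward increments sum to $\min\varphi$. For the inequality, subtract from $\varphi$ a linear function so that $h_j(\xi)$ becomes a minimizer, and apply the equality.

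For $v\in[\tau-1,\tau]^W$ and $\sigma\in[0,\Gamma]$, define

$$\begin{aligned}S(\xi;v,\sigma)={}&Q_0+\sum_{j,l}\xi_{jl}\big[\psi_j(t'_{jl})-\psi_j(t_{jl})\big]+\frac1n\sum_{i\in W}v_i\big(r_i(w)-a_i^\top h(\xi)\big)\\&+\sigma\Big(\sum_{j,l}\xi_{jl}|t'_{jl}-t_{jl}|-\delta\Big).\end{aligned}$$

Put $\varphi_j(t)=\psi_j(t)-\frac tn\sum_{i\in W}v_ia_{ij}$. By (10),

$$\max_{v,\sigma}S\ge Q(h(\xi))+\Gamma\big(\|h(\xi)\|_1-\delta\big)_+,$$

$$\min_\xi S=\Psi(v,\sigma):=Q_0+\frac1n\sum_{i\in W}v_ir_i(w)-\sigma\delta+\sum_j\min_{|t|\le1}\{\varphi_j(t)+\sigma|t|\}.$$

Drop the constant $Q_0$ and apply Step 1 with $J=\widetilde O(d)$ and $k=|W|+1\le m+1$. Since $|r_i(w)|\le3\delta$ on $W$, all inputs are polynomially bounded in the dimensions and penalty parameters. We obtain $h,v,\sigma$ with

$$Q(h)+\Gamma(\|h\|_1-\delta)_+\le\Psi(v,\sigma)+\zeta .$$

**Step 4: the two outcomes.** Suppose $\Psi(v,\sigma)\le\Lambda$. If $\|h\|_1>\delta$, shrink $h$ radially to norm $\delta$. By the Lipschitz bound, the resulting vector has $Q(h)\le\Lambda+\zeta$. By (8), it is a descent.

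Suppose instead that $\Psi(v,\sigma)>\Lambda$. Let $t_j$ minimize $\varphi_j(t)+\sigma|t|$ on $[-1,1]$. The one-dimensional optimality condition gives $g_j\in[-1,1]$ such that $g_jt_j=|t_j|$ and $t_j$ minimizes $\varphi_j(t)+\sigma g_jt$. Both numbers are found by scanning the knots. For every $h'\in[-1,1]^d$,

$$Q(h')+\sigma(g^\top h'-\delta)\ge\Psi(v,\sigma)>\Lambda .$$

If $G^\star\le T$, take $h'=h^\star$ and use (9). This gives $g^\top h^\star>\delta$, that is, $g^\top(\widehat\beta-z)>\delta/\theta=\eta$. Thus $g$ is a cut. ∎

### A.4. Proof of Lemma 3.3

We first record the multiplicative-weights inequality. Let $\pi^\star$ be a distribution on $\{\pm e_j\}$ with mean $\widehat\beta$. Its relative entropy to the uniform distribution is at most $\log(2d)$. If $\pi$ has mean $z$ and $\pi'(V)\propto\pi(V)e^{g^\top V}$, then Hoeffding's lemma gives

$$\mathrm{KL}(\pi^\star\|\pi')-\mathrm{KL}(\pi^\star\|\pi)=\log\mathbb E_\pi e^{g^\top V}-g^\top\widehat\beta\le g^\top(z-\widehat\beta)+\tfrac12\|g\|_\infty^2.\tag{11}$$

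Let $I_j$ be the closed interval on which $\phi_j$ has a subgradient in $[-1,1]$. Optimality gives $\widehat\beta_j\in I_j$. Let $\bar\phi_j$ agree with $\phi_j$ on $I_j$ and grow with slope one away from $I_j$. Then $\bar G=L+\sum_j\bar\phi_j$ is convex and equals $G$ on $\prod_jI_j$. Clipping to this box does not increase $\bar G$, because $L$ is 1-Lipschitz.

Set $N=\lceil16\eta^{-8}\log(2d/\alpha)\rceil$ and $\eta_0=\sqrt{\log(2d)/(2N)}$. Start from the uniform distribution. At step $t$, let $z_t$ be the current mean and draw $i$ uniformly. Let $g_t$ be $-s_i(z_t)a_i$ plus a subgradient of $\sum_j\bar\phi_j$ at $z_t$, and reweight by $\exp(-\eta_0g_t^\top V)$. Each step costs $O(d)$.

Since $\|g_t\|_\infty\le2$, summing (11) gives

$$\sum_{t\le N}g_t^\top(z_t-\widehat\beta)\le\frac{\log(2d)}{\eta_0}+2\eta_0N=\sqrt{8N\log(2d)} .$$

The conditional mean of $g_t$ is a subgradient of $\bar G$ at $z_t$. The part of each summand that depends on $i$ lies in $[-2,2]$. By the Azuma–Hoeffding inequality and convexity, the average $\bar z$ of the $z_t$ satisfies, with probability at least $1-\alpha$,

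$$\bar G(\bar z)-G^\star\le\frac{\sqrt{8\log(2d)}+\sqrt{8\log(1/\alpha)}}{\sqrt N}\le\eta^4 .$$

Return $\bar z$ clipped to $\prod_jI_j$. Its $j$th coordinate lies between $\bar z_j$ and $\widehat\beta_j$, so its $\ell_1$ norm is at most 2. ∎

### A.5. Proof of Proposition 4.1

For $\beta\in\mathcal D$, each residual is log-concave with standard deviation at least $a/\varrho$. A univariate log-concave density is bounded by the reciprocal of its standard deviation, so Assumption 1 holds.

Bound both class proportions below by $\widehat\pi$, and then use $t_+\ge t$. The intercept cancels, and we get $L(\beta)\ge\widehat\pi(2-\widehat\gamma^\top\beta_{1:p})$. For $\beta\in\mathcal R_5$, it follows that

$$\widehat\gamma^\top\beta_{1:p}\ge\frac{a-5MB\eta^2}{\widehat\pi}\ge2a-10MB\eta^2 .$$

Replacing $\widehat\gamma$ by $\gamma$ loses at most $2B\|\widehat\gamma-\gamma\|_\infty$. Hence $\gamma^\top\beta_{1:p}\ge a$. ∎

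### A.6. Proof of Theorem 4.2

Let $\sigma_i=1$ for $i\le n/2$ and $\sigma_i=-1$ otherwise. Let the variables $\sigma_iy_i$ be independent and uniform on $[1,2]$. Take $\omega_j=1$, $\lambda_2=0$ and $\lambda_1=\frac14+\frac1{8n}$. The base design is $x_{ij}=\sigma_i/2$, and a marked design doubles one of its entries.

For all these designs, $G(0)\le1$. So every minimizer has $\|\widehat\beta_{1:p}\|_1\le4$, and its intercept is a median of numbers in $[-6,6]$. Thus $B=10$ is valid.

Suppose the mark is in column $j$. The inequalities $|r_i|\ge\sigma_ir_i$ give

$$G(\beta)\ge G(0)+\frac1{8n}\Big(\sum_{k\ge1,\,k\ne j}|\beta_k|-|\beta_j|\Big),$$

with equality at $\beta=e_j$. Every $\varepsilon$-minimizer therefore has $G(\beta)<G(0)$. So $\beta_j$ is its unique largest slope in absolute value.

Place the mark uniformly at random, and fix the responses and the algorithm's random choices. On the base design, the algorithm reads at most $q$ positions, and its output singles out at most one column. It can succeed on the marked design only if the mark is in one of these positions or in that column. Hence $1-\alpha\le q/(np)+1/p$. ∎

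## B. Complexity Analysis of the Moving-Band Algorithm

### B.1. Proof of Theorem 2.3

We first assume that all randomized subroutines succeed.

**Correctness and the number of steps.** Initially $\mathrm{low}\le G^\star$, by Lemma 3.3. During a phase, $G(\beta)>T+\Delta/4$. A descent therefore gives

$$G(w+h)\le G(\beta)-\theta\Delta/4+2\zeta=G(\beta)-\theta\Delta/8 .$$

Moving to the midpoint lowers $G$ by at least $\theta\Delta/16$. The phase starts with $G(\beta)=T+\Delta/2$, so it has at most $\lceil4/\theta\rceil$ descents.

If $G^\star\le T$, then (11), applied to $\eta g$, shows that each cut lowers $\mathrm{KL}(\pi^\star\|\pi)$ by at least $\eta^2/2$. The phase then has at most $2\eta^{-2}\log(2d)$ cuts. So the assignment $\mathrm{low}\leftarrow T$ occurs only when $G^\star>T$, and $\mathrm{low}\le G^\star$ throughout.

Each phase ends with a gap of at most $3\Delta/4$. There are thus $O(\log(2+1/\varepsilon))$ phases, each with $O(\eta^{-2}\log(2d))$ local steps, and the output is an $\varepsilon$-minimizer. At every step, $\zeta\ge\theta\varepsilon/16$.

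**All points lie in $\mathcal R_4$.** If $\|\beta\|_1\le2$, then $\|w\|_1\le2-\theta$, and $\|w+h\|_1\le2$ for a descent $h$. The norm bound therefore holds by induction. Since $G$ decreases along the current points and $P\ge0$, we have $L(\beta)\le G^\star+\eta^4$. Also $\|w-\beta\|_1\le3\theta$. So the loss at $w$ and at $w+h$ is at most $G^\star+\eta^4+3\eta^2+\eta^3\le G^\star+4\eta^2$.

**A cut changes few signs.** Let $\pi_t(V)\propto\pi(V)e^{tg^\top V}$. For any $a$ with $\|a\|_\infty\le1$,

$$\frac{d}{dt}\mathbb E_{\pi_t}[a^\top V]=\operatorname{Cov}_{\pi_t}(a^\top V,g^\top V)\le1 .$$

A cut thus moves $z$ by at most $\eta$ in $\ell_1$ norm, and moves $w$ by at most $\theta\eta=\delta$. By (3), it changes at most $m$ signs.

**The total number of sign changes.** Call a maximal sequence $w_1,\dots,w_k$ of centers with the same phase and the same current point $\beta$ a *run*. Its first $k-1$ steps are cuts. Let $\beta^+$ be the current point after the run. Charge the run for all sign changes along $\beta,w_1,\dots,w_k,\beta^+$. By the triangle inequality, these charges cover every update after the first visit.

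We have $\sum_{l<k}H(w_l,w_{l+1})\le(k-1)m$, and hence $H(\beta,w_1)\le H(\beta,w_k)+(k-1)m$. The charge is therefore at most

$$2(k-1)m+H(\beta,w_k)+H(w_k,\beta^+).\tag{12}$$

Suppose the run ends in a descent, and put $\widetilde\beta=w_k+h$. Then $H(w_k,\widetilde\beta)\le m$. Each $s_i$ is monotone along a segment, so $H(\widetilde\beta,\beta^+)\le H(\widetilde\beta,\beta)$. Since $G(\widetilde\beta)\le G(\beta)$ and $\beta^+$ is the midpoint, (4) gives

$$H(\beta,\widetilde\beta)\le2m+\frac n\delta\big[G(\beta)-G(\beta^+)\big].$$

Thus (12) is at most

$$(2k+4)m+\frac{2n}\delta\big[G(\beta)-G(\beta^+)\big].$$

The last term telescopes over the whole algorithm, and its sum is at most $2n\eta^4/\delta=2n\eta$.

At most one run in each phase ends without a descent. For that run, $\beta^+=\beta$ and $\|w_k-\beta\|_1\le3\theta$. So (3) bounds (12) by $2(k-1)m+2m\lceil1/\eta\rceil$. In total, the number of changed summands is at most $2n\eta+\widetilde O(m\eta^{-2})$.

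**The first visit.** The $s_i$ take two values, so $u$ is a combination of two sums of rows. A sum with coefficient zero is skipped. This takes one addition or subtraction per entry used, plus $O(n+d)$ operations. By (4), the pilot point and $\widehat\beta$ disagree on at most $2m+n\eta$ signs. The first visit therefore sums at most $n_\star+2m+n\eta$ rows.

**Total cost.** Besides $n_\star p$ operations, the costs are as follows, up to logarithmic factors.

| Task | Operations |
|---|---|
| Pilot | $d\eta^{-8}$ |
| Locating the bands | $\eta^{-2}(n\eta^{-6}+md)$ |
| Updating (2) | $d(n\eta+m\eta^{-2})$ |
| Local steps | $\eta^{-2}(md+m^{5/2})$ |

Their sum is the stated bound. The number of subroutine calls made before a first failure has a known bound of order $\widetilde O(\eta^{-2})$, and each call uses fresh randomness. Dividing $\alpha$ among these calls completes the proof. ∎

### B.2. Proofs of Theorem 2.4, Theorem 2.6(a) and Corollary 3.4

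Apply Proposition 2.1 and Theorem 2.3, each with $\alpha/2$. Then $m=\widetilde O(\eta^{-6})$ and $n\le\eta^{-9}$, so the cost is $n_\star p+\widetilde O(d\eta^{-8}+\eta^{-17})$. This is (5). Under (6), we have $(\kappa n)^{8/9}\le n^{16/17}$ and $(\kappa n)^{17/9}\le n^{2-17c/9}$, which proves Theorem 2.4. Theorem 2.6(a) is the case $\mathcal D=\mathbb R^d$.

For Corollary 3.4, compute the residuals at $\bar\beta$ and move the origin there. This introduces the offsets $o_j$ allowed in Appendix A, so Theorem 2.3 applies. In normalized units, all points considered lie within distance 3 of $\beta^\circ$. The proof of Proposition 2.1 applies to this nonrandom ball, with atoms $\beta^\circ$ and $\beta^\circ\pm3e_j$ and with $k=\lceil18\delta^{-2}\log(4n)\rceil$. ∎

## C. Exact Solutions

This appendix uses the original units. Rounding an accurate point by bounding random slacks away from zero follows the approach of Spielman & Teng (2003).

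### C.1. Proof of Corollary 2.5

Compute an $\varepsilon$-minimizer $\beta$ and visit it. Its residuals and coefficients are within $\delta_0/3$ of those of $\widehat\beta$. Thresholding at $\delta_0/2$ therefore recovers

$$S^\star=\{i:r_i(\widehat\beta)=0\}\subseteq W,\qquad A=\{j\ge1:\widehat\beta_j\ne0\},$$

and the signs of all nonzero residuals and slopes. In particular, $|S^\star|\le m$.

Consider the affine space on which $r_i=0$ for $i\in S^\star$ and $\beta_j=0$ for $j\notin A\cup\{0\}$. Near $\widehat\beta$ in this space, $G$ coincides with a known linear function plus the ridge term. The point $\widehat\beta$ is a strict local minimizer of this convex function, so it is its unique minimizer on the space.

If $\lambda_2=0$, the space must be a single point. It is found from a linear system with at most $m$ equations and $m$ unknowns. If $\lambda_2>0$, eliminate $\beta_A$ from the Lagrange equations. This leaves a consistent system of order $|S^\star|+1$ involving $X_{S^\star A}X_{S^\star A}^\top$, and any solution of it yields $\widehat\beta$.

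Fast matrix multiplication and elimination (Coppersmith & Winograd, 1990; Ibarra et al., 1982) form and solve these systems in $O((p+m)m^{1.38})$ operations. Substitute $m=\widetilde O((\kappa n)^{2/3})$. The final assertion follows from $0.92\cdot18/17<1$. ∎

### C.2. Proof of Theorem 2.6(b)

We verify the hypotheses of Corollary 2.5 for some $\delta_0\le\min\{1,MB\delta\}$.

**Uniqueness and growth.** By strong convexity in the slopes, every $\varepsilon$-minimizer satisfies $\|\beta_{1:p}-\widehat\beta_{1:p}\|_1\le\sqrt{2p\varepsilon/\lambda_2}$. For fixed slopes, $G$ is piecewise linear in $\beta_0$ with derivatives $(k-n\tau)/n$, $k\in\mathbb Z$. These have absolute value at least $\chi/n$. The optimal intercept is the $\lceil n\tau\rceil$th order statistic of $y_i-\mathbf x_i^\top\beta_{1:p}$, which is $M$-Lipschitz in the $\ell_1$ norm of the slopes. Hence the minimizer is unique, and

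$$\|\beta-\widehat\beta\|_1\le(1+M)\sqrt{2p\varepsilon/\lambda_2}+n\varepsilon/\chi.\tag{13}$$

**Nonzero residuals.** Fix all data except $y_i$. If $r_i(\widehat\beta)>0$, increasing $y_i$ preserves the optimality conditions, and so leaves $\widehat\beta$ unchanged. The values of $y_i$ for which $0<r_i(\widehat\beta)<\delta_0$ therefore form a set of diameter at most $\delta_0$. The same holds for negative residuals. So the residual condition fails with probability at most $2nf\delta_0$.

**Nonzero coefficients.** Fix $j\ge1$ and let $X_j$ be the $j$th column. Let $F(y)$ be the minimum of $nG$ subject to $\beta_j=0$, as a function of the response vector. It is convex, its subgradients lie in $[\tau-1,\tau]^n$, and it does not involve $X_j$. With $t=\sqrt{\delta_0}$, put

$$\bar v_i(y)=\frac{F(y+te_i)-F(y)}t,\qquad D_i=\bar v_i(y)-\bar v_i(y-te_i)\ge0 .$$

As a function of $y_i$, the quotient $\bar v_i$ is nondecreasing and takes values in an interval of length one. Thus $\int D_i\,dy_i\le t$, and $\mathbb ED_i\le ft$. By Markov's inequality, except with probability $f\delta_0^{1/4}$,

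$$\frac1n\sum_iD_i\le\delta_0^{1/4}.\tag{14}$$

Suppose that (14) holds and $0<|\widehat\beta_j|<\delta_0$. By optimality, there are $v_i\in\partial\rho_\tau(r_i(\widehat\beta))$ with $\frac1n\sum_iv_ia_i\in\partial P(\widehat\beta)$. The $j$th coordinate of this inclusion gives

$$|X_j^\top v|/n=\lambda_1\omega_j+\lambda_2|\widehat\beta_j| .$$

The other coordinates show that $v$ is an optimal dual vector for the problem with $\beta_j=0$ and response $y'=y-\widehat\beta_jX_j$. Hence $v\in\partial F(y')$.

Each $v_i$ lies between the backward and forward difference quotients of $F$ at $y'$. Since $F$ is 1-Lipschitz in the $\ell_1$ norm and $\|y'-y\|_1\le nM\delta_0$,

$$|v_i-\bar v_i(y)|\le D_i+2nM\delta_0/t .$$

Together with (14), this yields

$$\Big|\,|X_j^\top\bar v|/n-\lambda_1\omega_j\Big|\le\iota:=(\lambda_2+3nM^2)\,\delta_0^{1/4}.\tag{15}$$

If $\iota\le\lambda_{\min}/2$, then (15) forces $\|\bar v\|_\infty\ge\lambda_{\min}/(2M)$. The vector $\bar v$ is a function of $y$ and the other columns. Let $i$ be the first index maximizing $|\bar v_i|$, and condition on all data except $x_{ij}$. Then (15) confines $x_{ij}$ to two intervals of total length at most $8nM\iota/\lambda_{\min}$.

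**Choice of parameters.** By a union bound, condition 2 of Corollary 2.5 fails with probability at most

$$2nf\delta_0+p\big(f\delta_0^{1/4}+8f'nM\iota/\lambda_{\min}\big).$$

Choose $\delta_0$ so that this is at most $\alpha/2$ and $\iota\le\lambda_{\min}/2$. Then choose $\varepsilon$ so that the right side of (13) is at most $\delta_0/(3M)$, which gives condition 1. Both $1/\delta_0$ and $1/\varepsilon$ can be taken polynomial in $n$, $p$, $1/\alpha$ and the parameters listed in the theorem. Corollary 2.5, applied with $\alpha/2$, completes the proof. ∎
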